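# The Capacity of Projection Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

In structured prediction with projection oracles, a linear model is followed by a projection onto a convex set and by a decoder. The projection has no parameters, but it is kept at test time and therefore changes the class of predictors. We determine by how much, in the case of label ranking. With $d$ features and $k$ labels, the model has $dk^2$ weights. With a Euclidean projection onto the unit cube or the row-stochastic matrices, the Natarajan dimension and the realizable sample complexity exceed this number by at most a logarithmic factor. With the Birkhoff polytope, they rise to $dk^3$, up to a logarithmic factor. For the Sinkhorn projection, we obtain the exact order $\Theta(dk^3)$ of the Natarajan dimension on bounded integer features. The reason is that one $k\times k$ projection behaves like a network of depth proportional to $k$. It can extract $\Omega(k)$ bits from a single weight, and it can evaluate any Boolean circuit of size proportional to $k$.

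## 1 Introduction

Blondel [5] proposed to train structured predictors by choosing a convex set that contains the output space and projecting the model's scores onto it. The projection generates a convex loss, and its output is rounded to a structure at test time. For label ranking, that work compares four nested sets: the whole space, the unit cube, the row-stochastic matrices and the Birkhoff polytope. Its analysis and experiments favor the smallest set. All four methods use the same linear model, with the same number of weights.

We ask in this paper whether the four methods also have the same **capacity**. A projection is a fixed, non-expansive map, and one might expect a smaller set to restrict the model. We show that the Birkhoff polytope has the opposite effect.

| Projection set | Geometry | Natarajan dimension |
|---|---|---|
| $\mathbb R^{k\times k}$ (no projection) | Euclidean | at most $dk^2$ (known) |
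| Unit cube | Euclidean | $O(dk^2\log k)$ |
| Row-stochastic matrices | Euclidean | $O(dk^2\log k)$ |
| Birkhoff polytope | Euclidean | $\Omega(dk^3)$ and $O(dk^3\log k)$ |
| Birkhoff polytope | KL | $\Omega(dk^3)$, tight on bounded integer features |

We make three contributions.

- We show that a linear model, one Birkhoff projection and the usual decoder can compute any **Boolean circuit**, using a constant number of labels per gate. This holds for both Euclidean and KL projections.
- We prove an $\Omega(dk^3)$ **lower bound** on the capacity in both geometries. It applies to the sample complexity under the normalized Hamming loss.
- We prove **upper bounds** that match it up to $\log k$ in the Euclidean case and up to a constant in the KL case. They also show that the two cheaper Euclidean projections do not have this effect.

**Notation.** We write $[k]=\{1,\dots,k\}$ and $t_+=\max(t,0)$. The matrix of a permutation $\pi$ is $\varphi(\pi)$. The Birkhoff polytope $\mathcal B$ is the set of $k\times k$ doubly stochastic matrices. Constants hidden in asymptotic notation are absolute.

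## 2 Background and related work

**Projection-based predictors.** A linear model maps $x\in\mathbb R^d$ to $\theta=Wx\in\mathbb R^{k\times k}$ and has $N=dk^2$ weights. For the Hamming loss, the pipeline of [5] predicts

$$
f_W(x)=\mathrm{MAP}\big(P_{\mathcal C}(Wx)\big),\qquad \mathrm{MAP}(u)=\operatorname*{argmax}_\pi\ \langle u,\varphi(\pi)\rangle .
$$

Ties are broken by a fixed order on permutations. Our constructions never produce ties. We call $\mathcal F_{\mathcal C}$ the class of all predictors $f_W$.

For $\mathcal C=\mathcal B$, the optimality conditions identify the projection as the unique doubly stochastic matrix of the form

$$
P_{ij}=(\theta_{ij}-\alpha_i-\beta_j)_+\quad\text{(Euclidean)},\qquad P_{ij}=u_i\,e^{\theta_{ij}}\,v_j\quad\text{(KL)}. \tag{1}
$$

The KL projection is the limit of the Sinkhorn algorithm. It maximizes $\langle\theta,P\rangle-\sum_{ij}P_{ij}\log P_{ij}$ over $\mathcal B$.

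Every member of $\mathcal F_{\mathcal B}$ can result from convex training. Indeed, suppose that $\mathbb E[\varphi(Y)\mid x]=P_{\mathcal B}(Wx)$. By the zero-loss property in [5], every minimizer $W'$ of the surrogate risk satisfies $P_{\mathcal B}(W'x)=P_{\mathcal B}(Wx)$ almost surely.

**Measures of capacity.** Inputs $x_1,\dots,x_m$ are **shattered** if we can attach two distinct outputs to each of them so that the class realizes all $2^m$ selections. The **Natarajan dimension** [17] is the largest such $m$.

The **sample complexity** $m(\epsilon)$ is the least number of examples from which some learner misplaces an expected fraction at most $\epsilon$ of the $k$ labels, with probability at least $0.99$. This must hold for every input distribution and every target in the class. The learner may return any predictor.

**Related work.** Without a projection, the class consists of linear multiclass predictors, whose sample complexity is nearly linear in $N$ [8]. Our Euclidean upper bounds extend the compression argument of that work.

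For ReLU networks, depth multiplies the capacity per weight. This is proved by bit extraction [3, 4], and our lower bound follows the same plan. Optimization layers can represent neural network layers when their constraints can be chosen [1], and resistive networks with adjustable components are universal approximators [19]. Exponentially long solution paths are known for the lasso [16] and for quadratic flows [14], and maximum flow is P-complete [11]. These constructions choose the weights, resistances or capacities of the problem. In our setting, the polytope and the regularizer are fixed, and only the linear term $\theta$ is free. We are not aware of an earlier capacity lower bound for such a layer that exceeds the order of $N$.

## 3 Computing with a projection layer

We first identify, in each geometry, a computation that the projection performs and that the decoder can report.

**Euclidean geometry.** Let $V$ be a finite set of nodes with a distinguished output node $o$. Fix an integer $r\ge1$ and put $\eta=1/(4r-1)$. A **rectifier network** is given by sources $c_v$, with $c_o=0$, and biases $b_{uv}=b_{vu}$ for $u\ne v$. Its solution is the vector $\alpha\in\mathbb R^V$ satisfying

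$$
g_v\alpha_v=c_v+\sum_{u\neq v}J_{uv},\qquad J_{uv}=(b_{uv}-\alpha_u-\alpha_v)_+, \tag{2}
$$

where $g_o=2+2\eta$ and $g_v=2$ otherwise. We call $J_{uv}$ a current. The solution exists and is unique, since (2) is the stationarity condition of the strongly convex function

$$
\sum_v\left(\tfrac12g_v\alpha_v^2-c_v\alpha_v\right)+\tfrac12\sum_{\{u,v\}}J_{uv}^2 .
$$

> **Proposition 1.** *The Euclidean projection solves rectifier networks*
>
> Let $k=|V|+2r+2$, $H\ge1$ and $0<\tau\le H$. There are permutations $\pi_0,\pi_1$ differing in $2r$ positions and an affine map $(b,c)\mapsto\theta$ with the following property. Whenever all $|c_v|\le H$ and all $b_{uv}\le H$,
> $$\mathrm{MAP}(P_{\mathcal B}(\theta))=\begin{cases}\pi_0&\text{if }\alpha_o<\tau,\\ \pi_1&\text{if }\alpha_o>\tau.\end{cases}$$
> The winning score exceeds all others by at least $|\alpha_o-\tau|/(8k^3H)$.

The proof is in §A.1. The delicate step is to make $\alpha_o$ visible to the decoder. By (1), two permutations that use only positive entries of $P$ have the same score difference under $P$ as under $\theta$. We therefore need an optimal permutation that passes through a **zero** of $P$. Our construction elongates a $5\times5$ pattern used in [12] to study the support of quadratically regularized transport.

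**KL geometry.** A **max-min program** sets $a_0=0$ and computes, for $i=1,\dots,n$,

$$
a_i=\frac12\Big[\max_{j\in I_i}(a_j+\beta_{ij})+\min_{j\in I'_i}(a_j+\beta'_{ij})\Big], \tag{3}
$$

where $I_i,I_i'\subseteq\{0,\dots,i-1\}$ are nonempty. It ends by comparing

$$
z=\min_{j\in I}(a_j+\beta_j)\qquad\text{and}\qquad z'=\min_{j\in I'}(a_j+\beta'_j),
$$

where $I,I'\subseteq\{0,\dots,n\}$ are nonempty. We regard the index sets as fixed and the offsets $\beta,\beta'$ as inputs.

> **Proposition 2.** *The KL projection runs max-min programs*
>
> Let $r\ge1$, $k=n+1+2r$, $B\ge1$ and $0<\gamma\le1$. There are permutations $\pi_0,\pi_1$ differing in $2r$ positions and an affine map $(\beta,\beta')\mapsto\theta$ with the following property. Whenever all offsets lie in $[-B,B]$,
> $$\mathrm{MAP}(P_{\mathcal B}(\theta))=\begin{cases}\pi_0&\text{if }z\le z'-\gamma,\\ \pi_1&\text{if }z\ge z'+\gamma.\end{cases}$$

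The proof, given in §A.2, uses the notion of a max-balanced matrix [20]. The low-temperature behavior of entropic dual variables is classical [6]. We arrange the scores in levels so that this behavior becomes the feed-forward recursion (3), and we bound the error explicitly.

**Boolean circuits.** Without a projection, a predictor that takes only two values is a linear threshold function. It cannot even compute the parity of two bits. The next proposition, proved in §A.3, shows how much the projection changes this.

> **Proposition 3.** *One projection evaluates any circuit*
>
> Let $\chi\colon\{0,1\}^{d-1}\to\{0,1\}$ be computed by a circuit of depth $D\ge1$ with $s$ AND, OR and NOT gates, where fan-in is unbounded. In either geometry, there are $k=O(d+s)$, permutations $\pi_0\ne\pi_1$ and rational weights $W$ of $O(D\log k)$ bits each, such that
> $$f_W(1,\xi)=\pi_{\chi(\xi)}\qquad\forall\,\xi\in\{0,1\}^{d-1}.$$
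> In the Euclidean case, the weights lie in $[-1,1]$ and the winning score leads by at least $k^{-O(D)}$.

The constructions can be carried out in logarithmic space. Evaluating the predictor is therefore P-hard in both geometries, and so is computing the Euclidean projection exactly.

If one-way functions exist, polynomial-size circuits cannot be learned in polynomial time with any hypothesis representation [10, 13]. The same then holds for $\mathcal F_{\mathcal B}$, even with noiseless labels and despite the convexity of its training loss.

## 4 Capacity analysis of projection layers

**Lower bound.** Both computations of §3 can fold the real line repeatedly, using two labels per fold. After $n$ folds, one real weight encodes $n$ independent signs. Seven features suffice to select a weight and one of its signs.

> **Proposition 4.** *The Birkhoff projection multiplies capacity by the number of labels*
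>
> Let $d\ge8$, $k\ge36$ and $n=\lfloor(k-4)/6\rfloor$. In either geometry, $\mathcal F_{\mathcal B}$ shatters $(d-7)n^3$ inputs. The inputs are nonnegative integer vectors with $\|x\|_1\le k^2$. The same two permutations are attached to all of them, and they differ in at least $k/4$ positions.
>
> Consequently, the Natarajan dimension is $\Omega(dk^3)$, and $m(\epsilon)=\Omega(dk^3/\epsilon)$ for $\epsilon\le1/64$.

The proof is in §A.4. It also shows that varying one symmetric pair of scores can make the Euclidean projection visit $2^{\Omega(k)}$ faces of $\mathcal B$.

**Upper bounds.** The polytope $\mathcal B$ has $2^{\Theta(k^2)}$ faces, so counting all affine pieces of the projection only gives $O(dk^4)$. We do better in §A.5 by using the fact that (1) has only $2k$ dual variables.

> **Proposition 5.** *Upper bounds for Euclidean projections*
>
> Let $k\ge3$ and $\epsilon\le1/2$. Put $\kappa=1$ for $\mathcal C=\mathbb R^{k\times k}$, $\kappa=\log k$ for the unit cube and the row-stochastic matrices, and $\kappa=k\log k$ for $\mathcal B$. Then $\mathcal F_{\mathcal C}$ has Natarajan dimension $O(dk^2\kappa)$, and
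> $$m(\epsilon)=O\!\left(\frac{dk^2\,(\kappa+\log(1/\epsilon))}{\epsilon}\right).$$

At a fixed small accuracy, learning the Birkhoff class thus takes $\Omega(k/\log k)$ times more examples than learning the class of either cheaper projection. For the KL projection, we obtain the exact order in §A.6.

> **Proposition 6.** *Exact order for the Sinkhorn projection*
>
> On nonnegative integer inputs with $\|x\|_1\le R$, where $R\ge1$, the KL class $\mathcal F_{\mathcal B}$ has Natarajan dimension $O(dk^2(k+\log R))$. This dimension is $\Theta(dk^3)$ when $d\ge8$, $k\ge36$ and $k^2\le R\le2^k$.

**Scope.** These results place no constraint on the norm of $W$ or on the decoding margin. The margins in Proposition 4 are exponentially small or smaller, as is usual for bit extraction. There is therefore no conflict with norm-based guarantees, or with the calibration inequality of [5]. The gain in expressiveness does not always require such precision. In the Euclidean case, Proposition 3 represents constant-depth circuits with bounded weights and an inverse-polynomial margin.

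## 5 Conclusion

We showed that choosing the projection set also means choosing the hypothesis class. The unit cube and the row-stochastic matrices add at most a logarithmic factor to the capacity of a linear model. The Birkhoff polytope adds a factor of order at least $k$ and allows the model to evaluate arbitrary circuits. We leave open the remaining $\log k$ gap in the Euclidean case, and the exact order in the KL case for unrestricted real features.

# Appendix

## A Proofs

### A.1 Solving rectifier networks (Proposition 1)

**Size of the solution.** Equation (2) gives $\alpha_v\ge-H/2$ and $\alpha_o\ge0$. Hence $J_{uv}\le2H$ and $|\alpha_v|\le kH$. An edge with $b_{uv}\le-H$ carries no current. From now on, any edge that we do not mention has bias $-H$.

**The scores.** We add to $V$ the labels $p_1,p_2,p_3$ and $q_1,\dots,q_{2r-1}$, and we write $q_0=o$. Set

$$
\delta=\frac1{16k^3H},\qquad \rho_0=(2r-1)\eta,\qquad \rho=\rho_0+2\eta\delta\tau,\qquad \sigma=\frac{1-\rho}3 .
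$$

The matrix $\theta$ is symmetric. Its entries are given in the middle column below. The last column defines a symmetric matrix $P$, using $t=\rho-2\eta\delta\alpha_o$.

| Entry | $\theta$ | $P$ |
|---|---|---|
| $(u,v)$ with $u\ne v$ in $V$ | $\delta b_{uv}$ | $\delta J_{uv}$ |
| $(v,v)$ with $v\in V\setminus\{o\}$ | $1+\delta c_v$ | $1+\delta(c_v-2\alpha_v)$ |
| $(o,p_i)$ | $\sigma$ | $\sigma-\frac23\delta\alpha_o$ |
| $(p_i,p_i)$ | $1-\sigma$ | $1-\sigma+\frac23\delta\alpha_o$ |
| $(q_j,q_{j+1})$ with $j$ even | $\rho$ | $t$ |
| $(q_j,q_{j+1})$ with $j$ odd, and $(q_{2r-1},q_{2r-1})$ | $1-\rho$ | $1-t$ |
| all others, including $(o,o)$ | $-1$ | $0$ |

**The projection.** Extend $\alpha$ by

$$
\alpha_{p_i}=-\alpha_o/3,\qquad \alpha_{q_j}=(-1)^j(1-2j\eta)\,\alpha_o .
$$

These values are also bounded by $kH$ in absolute value. They satisfy

$$
\alpha_{q_j}+\alpha_{q_{j+1}}=(-1)^j\,2\eta\alpha_o,\qquad 2\alpha_{q_{2r-1}}=-2\eta\alpha_o .
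$$

With our choice of $\delta$, each line of the table gives $P_{ij}=(\theta_{ij}-\delta\alpha_i-\delta\alpha_j)_+$.

The rows of the added labels sum to one by inspection. The rows of $V\setminus\{o\}$ do so by (2). The row of $o$ sums to

$$
3\sigma+\rho-(2+2\eta)\delta\alpha_o+\delta\sum_uJ_{uo}=1 .
$$

By symmetry and (1), $P=P_{\mathcal B}(\theta)$.

**Decoding.** Let $P^0$ be the last column of the table evaluated at $\delta=0$, and let $\sigma_0=(1-\rho_0)/3$. Every entry of $P-P^0$ has absolute value at most $2\delta kH=1/(8k^2)$. For $v\in V\setminus\{o\}$ and $0\le j<r$, define

$$
\omega_v=\tfrac12,\qquad \omega_{p_i}=\tfrac12(1-\sigma_0),\qquad \omega_{q_{2j}}=j\eta,\qquad \omega_{q_{2j+1}}=\rho_0-j\eta .
$$

We have $\omega_o=0$, and all other values are at least $\eta\ge1/(2k)$. Since $1-\rho_0=2r\eta$, the slack $\omega_i+\omega_j-P^0_{ij}$ vanishes at the following entries:

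- the edges of the path $q_0,\dots,q_{2r-1}$;
- the diagonal entries at the two ends of that path;
- the diagonal entries of labels outside the path.

At $(o,p_i)$ the slack equals $\rho_0/2\ge1/6$. At every remaining entry it is at least $\eta$.

Exactly two permutations use only entries of zero slack:

$$
\pi_0=(q_0\,q_1)\cdots(q_{2r-2}\,q_{2r-1}),\qquad \pi_1=(q_1\,q_2)\cdots(q_{2r-3}\,q_{2r-2}).
$$

They differ at all $2r$ labels of the path. Every other permutation trails both by at least $1/(2k)$ under $P^0$, and hence by at least $1/(4k)$ under $P$. Finally,

$$
\langle P,\varphi(\pi_0)-\varphi(\pi_1)\rangle=2rt-(2r-1)(1-t)=\frac{t-\rho_0}{\eta}=2\delta(\tau-\alpha_o).
$$

The absolute value of this difference is at most $1/(4k)$, which gives the stated lead. $\square$

### A.2 Running max-min programs (Proposition 2)

**The scores.** We arrange the labels in ordered groups. The singletons $\{0\},\dots,\{n\}$ come first, followed by $r$ pairs. We specify arc weights as follows.

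- For node $i$, set $w_{ji}=\beta_{ij}$ for $j\in I_i$, and $w_{ij}=-\beta'_{ij}$ for $j\in I_i'$.
- For each pair $\{p,q\}$, set $w_{pj}=-\beta_j$ for $j\in I$, and $w_{qj}=-\beta'_j$ for $j\in I'$. Also set $w_{0p}=1$ and $w_{0q}=0$.

Starting from $a_0=0$, give all labels of each later group $G$ the value

$$
a_G=\frac12\Big[\max(w_{ji}+a_j)-\max(w_{ij}-a_j)\Big]. \tag{4}
$$

The maxima range over specified arcs with $i\in G$ and $j$ in an earlier group. On singletons, this is (3). By induction, all $|a_i|\le kB$.

Give all other arcs between distinct groups the weight $-H$, where $H=3kB$. Including them changes none of the maxima in (4), even if $i$ is held fixed. Let $\ell(i,j)$ be the larger of the two group indices, and let $T=10k^2/\gamma$. Define

$$
\theta_{ij}=\begin{cases}0&\text{if }i,j\text{ are in the same group},\\ T\big(w_{ij}-5H\ell(i,j)\big)&\text{otherwise.}\end{cases}
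$$

The matrix $\tilde\theta_{ij}=\theta_{ij}+T(a_i-a_j)$ has the same projection $P$, and it vanishes within groups. Between groups, we have $|w_{ij}+a_i-a_j|\le2H$. These entries of $\tilde\theta$ are therefore at most $-kT$, and entries of a higher level $\ell$ are smaller than entries of a lower level.

**Every cut is balanced.** We claim that every nonempty proper set $U$ of labels satisfies

$$
\max_{i\in U,\,j\notin U}\tilde\theta_{ij}=\max_{i\in U,\,j\notin U}\tilde\theta_{ji}. \tag{5}
$$

If $U$ splits a pair, both sides are zero. Otherwise, let $G$ be the first group that $U$ separates from label $0$. The crossing arcs of lowest level are exactly the arcs between $G$ and the earlier groups. Their maxima in the two directions agree by (4).

**Estimating the projection.** The entropy of a matrix in $\mathcal B$ lies in $[0,k\log k]$. Comparing $P$ with the identity matrix gives $\langle\tilde\theta,P\rangle\ge-k\log k$. The total mass between distinct groups is thus at most $(\log k)/T\le\varepsilon$, where $\varepsilon=1/(10k)$.

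By (1), the block of each pair has rank one. Each of its entries is the product of its row and column sums within the block, divided by the block's total. These entries therefore lie within $\varepsilon$ of $1/2$. The diagonal entries of singletons lie within $\varepsilon$ of $1$. In particular, all $P_{jj}\ge1/4$.

Since $\tilde\theta_{jj}=0$, equation (1) gives a vector $\zeta$ such that

$$
P_{ij}=P_{jj}\exp(\tilde\theta_{ij}+\zeta_i-\zeta_j).
$$

Consider a gap of size $\Delta$ between consecutive sorted values of $\zeta$. Let $U$ be the set of labels above the gap, and let $M$ be the common value in (5). The mass leaving $U$ equals the mass entering it, so

$$
\tfrac14e^{M+\Delta}\le\tfrac{k^2}4e^{M-\Delta}.
$$

Hence $\Delta\le\log k$, and

$$
-k\log k-\log4\ \le\ \log P_{ij}-\tilde\theta_{ij}\ \le\ k\log k. \tag{6}
$$

**Decoding.** The matrix $P$ is entrywise within $\varepsilon$ of the block-diagonal matrix with entries $1$ on singletons and $1/2$ on pairs. Under that matrix, a permutation that leaves a group loses at least $1/2>2k\varepsilon$. The decoder therefore preserves the groups and decides separately whether to swap each pair.

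For a pair, (1) gives

$$
P_{pp}+P_{qq}-P_{pq}-P_{qp}=(u_p-u_q)(v_p-v_q).
$$

Outside the pair, the largest entry of $\tilde\theta$ in column $p$ exceeds the largest in column $q$ by $T$. For rows, the corresponding difference is $T(z'-z)$. We have $T\gamma>(2k+1)\log k+\log4$. By (6), these differences thus determine which column and which row has more mass outside the block.

It follows that $v_p<v_q$, and that $u_p<u_q$ exactly when $z<z'$. We take $\pi_0$ to be the identity and $\pi_1$ to swap all pairs. $\square$

### A.3 Evaluating circuits (Proposition 3)

We use $r=1$. The first feature is constant, so scores that are affine in $\xi$ are linear in $x=(1,\xi)$.

**Euclidean case.** The construction imitates the greedy independent set algorithm, which evaluates NOR circuits [7]. Convert the circuit to one with $O(d+s)$ NOR gates and depth $D'=O(D)$. Use one node per input and per gate, and add a wire from the last gate to $o$.

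Let $\ell(u)$ be the depth of $u$, with inputs at depth zero. Any integer labeling that increases along wires would also work. Let $\varepsilon$ be the largest power of two not exceeding $1/(2k+4)$. Take $H=1$ and set all sources to zero, so that $\alpha\ge0$. Wires leaving input $i$ have bias $\xi_i$. Wires leaving a gate $u$ have bias $\varepsilon^{\ell(u)}$.

We prove two claims by induction on depth.

1. If $u$ is false, its outgoing wires carry no current.
2. If $u$ is true, each child $v$ has $\alpha_v\ge\varepsilon^{\ell(u)+1}$.

The wires leaving a false input have zero bias. A false gate $u$ has a true parent, so $\alpha_u\ge\varepsilon^{\ell(u)}$ by induction. This proves the first claim.

If $u$ is true, all its parents are false, so no incoming wire carries current. With $b=\varepsilon^{\ell(u)}$, equation (2) gives $2\alpha_u\le k(b-\alpha_u)_+$. Hence $b-\alpha_u\ge2b/(k+2)$. For a child $v$,

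$$
3\alpha_v\ge g_v\alpha_v\ge J_{uv}\ge b-\alpha_u-\alpha_v .
$$

Thus $\alpha_v\ge b/(2k+4)\ge\varepsilon b$, which is the second claim.

We conclude that $\alpha_o=0$ if $\chi(\xi)=0$, and $\alpha_o\ge\varepsilon^{D'+1}$ otherwise. Apply Proposition 1 with $\tau=\varepsilon^{D'+1}/2$. The bounds on the weights follow from the table in §A.1.

**KL case.** Push the negations to the inputs, which at most doubles the number of gates. Equation (3) can express the following assignments:

- a literal receives half its Boolean value;
- an OR gate receives $\frac12(\max_j a_j+a_0)$;
- an AND gate receives $\frac12(a_0+\min_j a_j)$.

Here $j$ ranges over the parents. By induction, false nodes have value $0$ and true nodes have value at least $2^{-D-1}$. Apply Proposition 2 with $B=1$, with $z$ the value of the last gate, and with $z'=\gamma=2^{-D-2}$. $\square$

### A.4 Lower bound (Proposition 4)

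**The inputs.** For $l\in[d-7]$, $\mu,\nu\in[n]$ and $0\le j<n$, let

$$
x_{l\mu\nu j}=(\mathbf e_l,\,1,\,\mu,\,\mu^2,\,\nu,\,\nu^2,\,j,\,j^2)\in\mathbb R^d .
$$

Its $\ell_1$ norm is at most $2+3n+3n^2\le k^2$. For fixed $\mu',\nu',j'$, the quantities $(\mu-\mu')^2$, $(\nu-\nu')^2$ and $(j-j')^2$ are linear in the input. So is $\lambda_{l\mu'\nu'}$, for any array $\lambda$. We will encode the $n$ desired outputs at $(l,\mu,\nu)$ in the single number $\lambda_{l\mu\nu}$.

**Euclidean case: encoding $n$ signs.** We temporarily allow *linear* edges, whose current is $b_{uv}-\alpha_u-\alpha_v$ without the positive part.

Take nodes $v_0,\dots,v_n$ and $u_1,\dots,u_n$. For each $j\in[n]$, form a triangle with linear edges $v_{j-1}u_j$ and $u_jv_j$, and an ordinary edge $v_{j-1}v_j$. All three have zero bias. Attach two more nodes $A,B$ by a linear edge $v_0A$ of bias $0$ and a linear edge $AB$ of bias $\lambda$. Node $v_j$ has source $-C_j$ for $j\ge1$, and the other sources vanish.

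Write

$$
t_j=\alpha_{v_j},\qquad s_j=t_{j-1}+t_j,\qquad \Lambda(s)=\frac s4+(-s)_+=\max\Big(\frac s4,-\frac{3s}4\Big).
$$

The equation at $u_j$ reads $\alpha_{u_j}=-s_j/4$. Triangle $j$ then contributes $\Lambda(s_j)-t_j$ to the currents at $v_j$, and $\Lambda(s_j)-t_{j-1}$ to those at $v_{j-1}$. We look for solutions with $t_n=0$. With the convention $s_{n+1}=0$, the equations at $v_1,\dots,v_n$ become

$$
\Lambda(s_j)=C_j+4t_j-\Lambda(s_{j+1}). \tag{7}
$$

We solve them for $j=n,\dots,1$. At step $j$, the earlier choices have produced finitely many pairs $(t_j,s_{j+1})$. Fix $C_j$ so large that the right-hand side of (7) exceeds $|t_j|$ for all of them. Then (7) has one positive and one negative solution, both with $|s_j|>|t_j|$. We can therefore choose the sign of $t_{j-1}=s_j-t_j$ freely.

The three remaining equations can always be satisfied. The equation at $v_0$ determines $\alpha_A$, the one at $A$ determines $J_{AB}$, and the one at $B$ determines $\alpha_B$. We then set $\lambda=J_{AB}+\alpha_A+\alpha_B$. Thus each of the $2^n$ sign patterns of $(t_0,\dots,t_{n-1})$ occurs for some $\lambda$, with all other parameters fixed.

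Let $C$ exceed the absolute value of every current in these $2^n$ solutions. For each linear edge, add $C$ to its bias and subtract $C$ from the sources at its ends. The solutions are preserved and the currents on these edges become positive. They can now be treated as ordinary edges.

**Euclidean case: reading a sign.** Join $v_j$ to $o$ by an edge of zero bias. If $t_j>0$, the previous solution remains valid with $\alpha_o=0$.

If $t_j<0$, the new solution has $\alpha_o>0$. Otherwise the new edge would carry no current, and by uniqueness the other nodes would keep their values. The current would then be $(-t_j)_+>0$, a contradiction.

Choose $\tau>0$ below the finitely many positive values of $\alpha_o$ that arise in this way.

**Euclidean case: selecting the weight.** Replace $A$ and $B$ by copies $A_1,\dots,A_n$ and $B_1,\dots,B_n$ with the same sources. Let $H\ge\max(1,\tau)$ bound the absolute values of all sources and biases chosen so far. On input $x_{l\mu\nu j}$, use the biases

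$$
\begin{aligned}
b_{A_{\mu'}B_{\nu'}}&=C+\lambda_{l\mu'\nu'}-2H\big[(\mu-\mu')^2+(\nu-\nu')^2\big],\\
b_{v_0A_{\mu'}}&=C-2H(\mu-\mu')^2,\\
b_{v_{j'}o}&=-2H(j-j')^2 .
\end{aligned}
$$

They are linear in the input. Every unselected edge has bias at most $-H$ and carries no current. What remains is the network above, with parameter $\lambda_{l\mu\nu}$, reading sign $j$.

Proposition 1 with $r=n$ now realizes any prescribed outputs. It uses $6n+4$ labels, and any remaining labels become isolated nodes.

**KL case.** Consider the recursion

$$
t_{j+1}=|t_j|/2-C_j .
$$

We run it backward from $t_n=0$, taking $t_j=\pm2(t_{j+1}+C_j)$ with $C_j$ larger than every possible $|t_{j+1}|$. Again, each sign pattern of $(t_0,\dots,t_{n-1})$ occurs for some $t_0$, with no $t_j$ equal to zero. We encode the pattern by $\lambda=4t_0$.

We now write a max-min program, using a large constant $\Gamma$. Nodes $B_1,\dots,B_n$ have value zero. Next, set

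$$
\begin{aligned}
a_{A_{\mu'}}&=\tfrac12\Big[\max_{\nu'}\big(a_{B_{\nu'}}+\lambda_{l\mu'\nu'}-\Gamma(\nu-\nu')^2\big)+a_0\Big],\\
a_{u_0}&=\tfrac12\Big[\max_{\mu'}\big(a_{A_{\mu'}}-\Gamma(\mu-\mu')^2\big)+a_0\Big].
\end{aligned}
$$

For $\Gamma$ large enough, $a_{u_0}=\lambda_{l\mu\nu}/4$. Let $v_0$ be node $0$. For $0\le i<n-1$, set

$$
a_{u_{i+1}}=\tfrac12\big[\max(a_{u_i},a_{v_i})+a_{v_i}-2C_i\big],\qquad
a_{v_{i+1}}=\tfrac12\big[a_{v_i}+\min(a_{u_i},a_{v_i})\big].
$$

Then $a_{u_i}-a_{v_i}=t_i$. Finally, take

$$
z=\min_i\big(a_{u_i}+\Gamma(j-i)^2\big),\qquad z'=\min_i\big(a_{v_i}+\Gamma(j-i)^2\big).
$$

For $\Gamma$ large enough, $z-z'=t_j\ne0$. All offsets are linear in the input. There are finitely many cases, so the offsets are bounded and $|z-z'|$ is bounded away from zero. Proposition 2 applies with $r=n$. It uses $6n$ labels, and any remaining labels become nodes of value zero.

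**Sample complexity.** For $k\ge36$ we have $n\ge k/8$, so the two permutations differ in at least $k/4$ positions. Round any prediction to the nearer of the two. A wrong rounding requires at least $k/8$ misplaced labels. A learner with normalized Hamming error $\epsilon$ therefore yields a binary learner with error at most $8\epsilon$.

By [9], learning all binary functions on $m$ points to error $\epsilon'\le1/8$, with probability $0.99$, requires $\Omega((m-1)/\epsilon')$ examples. We apply this with $m=(d-7)n^3$. $\square$

### A.5 Euclidean upper bounds (Proposition 5)

For a face $F$ of the polyhedron $\mathcal C$, let $Q_F$ be the sum of $F$ and its normal cone. It is a closed polyhedron on which $P_{\mathcal C}$ is affine. Let $F(\theta)$ be the smallest face containing $P_{\mathcal C}(\theta)$, so that $\theta\in Q_{F(\theta)}$.

Let $K$ be the largest number of tuples $\big(F(Wx_1),\dots,F(Wx_{N+1})\big)$ that occur as $W$ varies, for fixed inputs.

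**Counting tuples.** We show that $\log K=O(N\kappa)$. Recall that $q$ affine functions of $n\le q$ variables have at most $(2eq/n)^n$ sign vectors in $\{-,0,+\}^q$.

- For the whole space, $K=1$.
- For the cube, the face is determined by $2k^2$ affine signs per input. Hence $K=k^{O(N)}$.
- For row-stochastic matrices, at most $k^3$ signs per input determine the order of the entries within each row. This gives $k^{O(N)}$ possibilities. Given the orders, the support of a row is determined by the signs of $1+i\theta_{(i)}-\sum_{j\le i}\theta_{(j)}$ for $i\in[k]$, where $\theta_{(1)}\ge\dots\ge\theta_{(k)}$ are its sorted entries. Again $K=k^{O(N)}$.
- For $\mathcal B$, the face is determined by the support. Treat the $2k$ dual variables in (1) as free variables, separately for each input. The supports are then determined by $(N+1)k^2$ linear functions of $N+2k(N+1)$ variables. Hence $K=k^{O(kN)}$.

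**Compression.** Let $(x_s,y_s)$ be examples labeled by $f_{W^\star}$, and let $F_s=F(W^\star x_s)$. Consider the conditions $Wx_s\in Q_{F_s}$ and $f_W(x_s)=y_s$. Together they form a finite system of affine inequalities in $W$, determined by $(x_s,y_s,F_s)$. Some inequalities are strict because of tie-breaking.

Substitute $W=Z/t$ and multiply through by $t$. Replace each strict inequality "$>0$" by "$\ge1$", and require $t\ge1$. The systems of all examples define a closed polyhedron in $\mathbb R^{N+1}$. It contains $(tW^\star,t)$ for large $t$, and each of its points gives a predictor that fits the sample.

By the optimality conditions and Carathéodory's theorem for cones, the point of minimum norm is determined by at most $N+1$ inequalities. It can therefore be reconstructed from at most $N+1$ examples, together with an index in $[K]$ specifying their faces.

**Natarajan dimension.** If $m\ge N+1$ inputs are shattered, the $2^m$ labelings have distinct compressed descriptions. Hence

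$$
2^m\le K\sum_{i\le N+1}2^i\binom mi\le K\Big(\frac{2em}{N+1}\Big)^{N+1},
$$

which gives $m=O(N+\log K)$.

**Sample complexity.** We use the union bound of [15]. Consider the event that some reconstructed predictor fits $m$ examples but outputs a wrong permutation with probability above $\epsilon$. Its probability is at most

$$
K\Big(\frac{em}{N+1}\Big)^{N+1}e^{-\epsilon(m-N-1)} .
$$

This is below $0.01$ for some $m=O\big((N\log(1/\epsilon)+\log K)/\epsilon\big)$. The normalized Hamming loss is at most the zero-one loss, which concludes the proof. $\square$

### A.6 KL upper bound (Proposition 6)

We use two published results.

1. [2, Theorem 7.6] Let $h_1,\dots,h_m\colon\mathbb R^N\to\mathbb R$ be smooth, with $m\ge N$. Suppose that every common level set of at most $N$ of them has at most $M$ connected components. Then the vector $(1[h_s\ge0])_s$ takes at most $M(em/N)^N$ values.
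2. [18] A real algebraic subset of $\mathbb R^n$ has at most $2^n\,n!\operatorname{vol}(Q)$ connected components. Here $Q$ is the convex hull of the origin, the standard basis vectors and the exponents of the defining polynomials.

Suppose that $x_1,\dots,x_m$ are shattered with outputs $y_s,y'_s$, where $y_s$ wins ties against $y'_s$. Define

$$
h_s(W)=\langle\varphi(y_s)-\varphi(y_s'),\,P_{\mathcal B}(Wx_s)\rangle .
$$

These functions are smooth by the implicit function theorem, and they realize all $2^m$ patterns in the first result.

Introduce the variables $w_{ijl}=e^{W_{ijl}}$. By (1), the projection for input $s$ has entries

$$
u_i^s\,v_j^s\prod_l w_{ijl}^{\,x_{s,l}} .
$$

For at most $N$ inputs, impose the row sums, the column sums and prescribed values of $h_s$. These are polynomial equations. For every variable $y$, also introduce a variable $\bar y$ and the equation $y\bar y=1$. The positive solutions then form a union of connected components of a real algebraic set. The common level set is a continuous image of that union.

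There are $n\le2N(1+2k)$ variables. Every monomial has degree at most $R$ in the $N$ variables $w$, and degree at most $2$ in the others. Thus $Q$ lies in a product of two simplices, and

$$
n!\operatorname{vol}(Q)\le\binom nN R^N2^{\,n-N}\le4^nR^N .
$$

For $m\ge N$, the two results give

$$
2^m\le 8^{\,2N(1+2k)}\,R^N\,(em/N)^N,
$$

so $m=O(N(k+\log R))$. The matching lower bound is Proposition 4, whose inputs satisfy $\|x\|_1\le k^2$. $\square$
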